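# A short proof of convergence for Markov chain approximations of optimal stopping problems with regime switching, under a boundary condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal stopping; Switching diffusions; Markov chain approximation; Penalty method

**Abstract.** This paper gives a short proof of the convergence theorem of Ernst, Ma, Nazari, Qian, Wang, and Yin for optimal stopping of a switching diffusion in a bounded open set. As in their work, the data are continuous, the covariance is nondegenerate and diagonally dominant, and the dynamics are unique in law. One application of the strong Markov property reduces convergence of the value functions to convergence of expected costs that involve no optimization. The values converge whenever the diffusion leaves the domain and its closure at the same time almost surely, a property that the original proof also uses. Under an exterior ball condition the convergence is uniform. In an arbitrary bounded open set, the values converge for all continuous running costs if and only if they converge for the constant cost $-1$. An example shows that the original statement, which has no boundary condition, needs one.

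## 1. Introduction

Deciding when to announce that a monitored system has changed is a problem of optimal stopping; see Peskir and Shiryaev [1]. When the dynamics depend on a randomly switching regime, as in Ernst and Mei [2], explicit solutions are rare and the value function must be computed. Ernst et al. [3] do this by the Markov chain approximation method of Kushner and Dupuis [4], as extended to switching diffusions by Song et al. [5]. Their main result [3, Theorem 5.3] states that the value function $V^h$ of the chain tends to the value function $V$ of the switching diffusion as the mesh $h$ tends to zero.

Probabilistic proofs of such results usually transfer stopping times between the two models. For one inequality, a nearly optimal stopping time of the diffusion is approximated by stopping times of the chains. For the other, one takes a weak limit of stopping times of the chains. That limit need not be a stopping time of the diffusion's own filtration, so a further argument is required. Versions of this program appear in [3,4], Lamberton and Pagès [6], and Coquet and Toldo [7]. The analytic method of Barles and Souganidis [8] requires instead a comparison principle, whose standard proof asks more of the coefficients than continuity.

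The present proof needs neither a transfer of stopping times nor a comparison principle. Write $Rf$ and $R^hf$ for the expected discounted integrals of $f$ up to the exit time, along the diffusion and the chain respectively. For a domain with exterior balls and each $\beta>0$, we find one continuous function $f$, independent of $h$, such that

$$\sup|V^h-V|\le \|H\|/\beta+2\sup|R^hf-Rf|, \tag{1.1}$$

where $H$ is the running cost. The last term involves no optimization and tends to zero by a short martingale argument. There is also no need to reconstruct the driving Brownian motion or to take limits of stochastic integrals, as is done in [3].

The statement in [3] requires one correction. It allows any bounded open set that equals the interior of its closure, and **in that generality it is false** (Example 6.1). Its proof uses almost sure continuity of the exit time, which is asserted in [3, Lemma 5.1(i)] but does not follow from the hypotheses. Theorem 5.3 below proves convergence whenever that continuity holds, with no added smoothness of the data. For every bounded open set, it also gives a necessary and sufficient condition for convergence for all continuous costs. We verify the boundary condition for domains with exterior balls, including the square used in [3].

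The ingredients are known. The function $f$ comes from the penalty method of Bensoussan and Lions [9], Robin [10], and Stettner and Zabczyk [11]. The closest version is that of Palczewski and Stettner [12, Lemmas 2.2, 2.7, and 4.2], whose arguments we adapt in Lemma 5.1 and in the case $h=0$ of (5.3). Replacing $Rf$ by $R^hf$ is a familiar device in semigroup approximation [13, Chapter 1]. The idea that convergence of linear problems governs that of obstacle problems is also known for variational inequalities [14]. Section 4 follows the martingale method of Stroock and Varadhan [15]. Our contribution is the direct route through (1.1), which tests the chain against the penalized solution of the *limit* problem, together with the treatment of general domains. No result of [3] is used.

Section 2 states the problem and Section 3 recalls the chain. Section 4 proves convergence of $R^hf$, and Section 5 deduces convergence of the values. Section 6 contains the counterexample and closing remarks.

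## 2. Formulation and basic setup

Let $\alpha(\cdot)$ be a Markov chain on $\mathcal M=\{1,\dots,m_0\}$ with generator $(q_{i\ell})$, and let $B(\cdot)$ be an independent $d$-dimensional Brownian motion. Consider

$$dX(t)=F(X(t),\alpha(t))\,dt+G(X(t),\alpha(t))\,dB(t). \tag{2.1}$$

The pair $Z=(X,\alpha)$ takes values in $\mathcal E=\mathbb R^d\times\mathcal M\subset\mathbb R^{d+1}$. With $C=GG'=(c_{jr})$, its generator is

$$\mathcal L\phi(y,i)=F(y,i)'\nabla\phi(y,i)+\tfrac12\operatorname{tr}\big[C(y,i)\nabla^2\phi(y,i)\big]+\sum_\ell q_{i\ell}\phi(y,\ell).$$

Fix a bounded open set $\mathcal O\subset\mathbb R^d$, put $D=\mathcal O\times\mathcal M$, and let

$$\tau_0=\inf\{t\ge0:Z(t)\notin D\},\qquad \bar\tau_0=\inf\{t\ge0:Z(t)\notin\overline D\}.$$

Given a running cost $H$ and a discount rate $\lambda:\mathcal M\to[0,\infty)$, set $\Lambda(t)=\int_0^t\lambda(\alpha(s))\,ds$ and

$$J(z,\tau)=\mathbb E_z\int_0^\tau e^{-\Lambda(t)}H(Z(t))\,dt,\qquad V(z)=\inf_\tau J(z,\tau). \tag{2.2}$$

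The admissible times $\tau$ are the stopping times $\tau\le\tau_0$ of the augmented natural filtration of $Z$. For $\beta\ge0$ and $f\in C(\overline D)$, define

$$R_\beta f(z)=\mathbb E_z\int_0^{\tau_0}e^{-\beta t-\Lambda(t)}f(Z(t))\,dt,\qquad R=R_0. \tag{2.3}$$

These functions vanish off $D$. We write $\|\cdot\|$ for the supremum norm on $\overline D$, and $K$ for constants independent of $h$.

The following assumptions from [3] are in force throughout.

- **(H0)** Equation (2.1) has a solution, unique in law, for each initial condition. Precisely, $F$ and $G$ are Borel and locally bounded, and the martingale problem for $\mathcal L$ on $C_c^\infty(\mathcal E)$ is well posed.
- **(H1)** $F$, $G$, and $H$ are continuous on $\overline D$.
- **(H2)** $G$ is invertible at every point of $\overline D$.

We do not need the further assumptions of [3] that $\mathbb E\tau_0<\infty$ and that the stopping problem has a unique solution. The boundary condition at a starting point $z$, imposed only where stated, is

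$$\mathbb P_z(\tau_0=\bar\tau_0)=1. \tag{T}$$

**Remark 2.1.** Condition (T) excludes the tangency problem discussed in [4]. It follows from the almost sure continuity of the exit time used in [3]. Indeed, a path with $\tau_0<\bar\tau_0$ is a locally uniform limit of step functions that stay in $D$ on $[0,\bar\tau_0)$, so the exit time is discontinuous at that path.

We use three textbook facts, none of which concerns optimal stopping.

- **(F1)** The solution of a well-posed martingale problem as in (H0) is a strong Markov process [13, Section 4.4].
- **(F2)** A stopped solution can be continued [13, Lemma 4.5.16]. Let $Y$ be càdlàg and constant after a finite random time $\zeta$. Suppose that $\phi(Y(t))-\int_0^{t\wedge\zeta}\mathcal L\phi(Y(s))\,ds$ is a martingale in the filtration of $(Y(t),t\wedge\zeta)$ for every $\phi\in C_c^\infty(\mathcal E)$. Then, under (H0), $(Y,\zeta)$ has the law of $(Z(\cdot\wedge\eta),\eta)$ for a solution $Z$ of the martingale problem and a random time $\eta$.
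- **(F3)** Adapted càdlàg processes $Y_n$ with values in a fixed compact set are tight in the Skorokhod topology if $\mathbb E[|Y_n(t+s)-Y_n(t)|^2\mid\mathcal F^n_t]\le Ks+\varepsilon_n$ for all $s,t\ge0$, with constants $\varepsilon_n\to0$ [13, Theorem 3.8.6 and Remark 3.8.7].

## 3. Markov chain approximation

### 3.1. Construction of the chain

As in [3], assume from now on that

$$c_{jj}\ge\sum_{r\ne j}|c_{jr}|\quad\text{on }\overline D,\qquad j=1,\dots,d. \tag{3.1}$$

For $0<h\le1$, let $\mathcal E_h=h\mathbb Z^d\times\mathcal M$. At $z=(y,i)\in\mathcal E_h\cap D$, assign the following weights, with all coefficients evaluated at $z$.

| Next state | Weight |
|---|---|
| $(y\pm he_j,\,i)$ | $\frac12\big(c_{jj}-\sum_{r\ne j}\lvert c_{jr}\rvert\big)+hF_j^\pm$ |
| $(y\pm h(e_j+e_r),\,i)$, $j<r$ | $\frac12c_{jr}^+$ |
| $(y\pm h(e_j-e_r),\,i)$, $j<r$ | $\frac12c_{jr}^-$ |
| $(y,\ell)$, $\ell\ne i$ | $h^2q_{i\ell}$ |

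Dividing the weights by their sum $Q^h(z)$ gives the transition probabilities $p^h(z,w)$. The time step is $\Delta t^h(z)=h^2/(Q^h(z)+h^2\lambda(i))$. This is the scheme of [3, (3.8)–(3.9)].

Since $\frac12\operatorname{tr}C\le Q^h\le K$, we have $h^2/K\le\Delta t^h\le Kh^2$. The weighted spatial increments have first moment $h^2F$ and second moment $h^2C+O(h^3)$. For smooth $\phi$, Taylor's formula therefore gives

$$\mathcal L^h\phi(z):=\frac1{\Delta t^h(z)}\sum_wp^h(z,w)\big[\phi(w)-\phi(z)\big]=\mathcal L\phi(z)+O(h), \tag{3.2}$$

uniformly on $\mathcal E_h\cap D$.

### 3.2. Continuous-time interpolation

Run the chain $(Z_k^h)$ up to the first index $N_0$ at which it lies outside $D$. Put

$$t_k=\sum_{j<k}\Delta t^h(Z^h_j),\qquad \tau_0^h=t_{N_0},\qquad n(t)=\max\{k\le N_0:t_k\le t\},\qquad Z^h(t)=Z^h_{n(t)}.$$

The admissible times are now the $t_N$, where $N\le N_0$ is a stopping time of the chain. Define $\Lambda^h$, $J^h$, $V^h$, $R^h_\beta$, and $R^h$ as in (2.2)–(2.3), with $(Z^h,\tau_0^h)$ in place of $(Z,\tau_0)$. Then $V^h$ is the value function of [3, (4.4)]. The superscript $h=0$ will refer to the switching diffusion itself.

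Because $t_{k+1}$ is known at step $k$, each $n(t)$ is a bounded stopping time of the chain. Let $\mathcal F_t^h$ be the history of the chain up to step $n(t)$. By optional sampling,

$$\phi(Z^h(t))-\int_0^{t_{n(t)}}\mathcal L^h\phi(Z^h(s))\,ds\quad\text{is an }\mathcal F^h_t\text{-martingale}. \tag{3.3}$$

Note also that $0\le t\wedge\tau_0^h-t_{n(t)}\le Kh^2$.

## 4. Convergence of the Markov chain approximation

### 4.1. Exit times

We say that $\mathcal O$ *has exterior balls* if every point of $\partial\mathcal O$ lies on the boundary of an open ball disjoint from $\mathcal O$. Convex domains and $C^2$ domains have this property.

**Lemma 4.1.** *For all starting points and all small $h$, we have $\mathbb E_z\tau_0\le K$ and $\mathbb E_z(\tau_0^h)^2\le K$. If $\mathcal O$ has exterior balls, then* (T) *holds at every $z$.*

**Proof.** Take any open ball disjoint from $\mathcal O$, with center $a$, and let $\psi(y,i)=e^{-\gamma|y-a|^2}$. By (H1) and (H2), for large $\gamma$ there is $c>0$ such that

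$$\mathcal L\psi=\big[2\gamma^2|G'(y-a)|^2-\gamma\operatorname{tr}C-2\gamma F'(y-a)\big]\psi\ge2c\quad\text{on }\overline D.$$

Hence $\mathcal L^h\psi\ge c$ for small $h$. Since $0<\psi\le1$, Dynkin's formula and (3.3) bound $\mathbb E_z\tau_0$ and $\mathbb E_z\tau^h_0$ by $1/c$. The Markov property then gives

$$\mathbb E_z(\tau_0^h)^2\le2\,\mathbb E_z\sum_{k<N_0}\Delta t^h(Z^h_k)\,(\tau_0^h-t_k)\le2/c^2.$$

If the ball touches $\partial\mathcal O$ at $x$, the maximum of $\psi$ on $\overline D$ is attained at $(x,i)$. Thus

$$2c\,\mathbb E_{x,i}(t\wedge\bar\tau_0)\le\mathbb E_{x,i}\psi(Z(t\wedge\bar\tau_0))-\psi(x,i)\le0,$$

so $\bar\tau_0=0$ a.s. from $(x,i)$. When this holds at all boundary points, the strong Markov property at $\tau_0$ yields (T). □

### 4.2. Convergence of expected costs

**Proposition 4.2.** *Let $\beta\ge0$ and $f\in C(\overline D)$.*

(i) *If* (T) *holds at $z$ and $\mathcal E_h\ni z_h\to z$ along a sequence $h\to0$, then $R^h_\beta f(z_h)\to R_\beta f(z)$.*

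(ii) *If* (T) *holds at every point, then $R_\beta f$ is continuous on $\mathcal E$ and $\sup_{\mathcal E_h}|R^h_\beta f-R_\beta f|\to0$.*

**Proof.** *Step 1: Tightness.* The processes $Z^h$ started at $z_h$ stay in a fixed compact set. By (3.2), $\mathcal L^h|\cdot-w|^2$ is bounded uniformly for $w$ in that set. Applying (3.3) conditionally on $\mathcal F_t^h$, with $w=Z^h(t)$, gives

$$\mathbb E\big[|Z^h(t+s)-Z^h(t)|^2\mid\mathcal F^h_t\big]\le K(s+h^2).$$

By (F3) and Lemma 4.1, the pairs $(Z^h,\tau^h_0)$ are tight. It suffices to prove (i) along a weakly convergent subsequence. By the Skorokhod representation, we may assume that $(Z^h,\tau_0^h)\to(Y,\zeta)$ a.s.

*Step 2: Identification of the limit.* We have $Y(0)=z$, and $Z^h(t)\to Y(t)$ at all continuity points of $Y$. By right continuity, $Y$ lies in $\overline D$ on $[0,\zeta)$ and is constant, with value outside $D$, on $[\zeta,\infty)$.

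Let $\phi\in C_c^\infty(\mathcal E)$. By (3.2) and (3.3), the process

$$\phi(Z^h(t))-\int_0^{t\wedge\tau_0^h}\mathcal L\phi(Z^h(s))\,ds$$

is within $K(1+t)h$ of an $\mathcal F_t^h$-martingale. Multiply its increment over $[s,t]$ by a bounded continuous function of finitely many $(Z^h(s_j),s_j\wedge\tau_0^h)$ with $s_j\le s$. The expectation of the product tends to zero. Since $\mathcal L\phi$ is continuous on $\overline D$, bounded convergence shows that the corresponding expectation for $(Y,\zeta)$ is zero. This holds first for times outside the countable set of fixed discontinuities of $Y$, and then for all times by right continuity.

Thus (F2) applies, and $(Y,\zeta)$ has the law of $(Z(\cdot\wedge\eta),\eta)$, where $Z$ has law $\mathbb P_z$ by (H0). The position of $Y$ before and at $\zeta$ forces $\tau_0\le\eta\le\bar\tau_0$. By (T), $\eta=\tau_0$ a.s.

The integrals defining $R_\beta^hf(z_h)$ converge a.s. to the same integral for $(Y,\zeta)$. They are bounded by $\|f\|\tau_0^h$, so they are uniformly integrable by Lemma 4.1. This proves (i).

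*Step 3: Uniformity.* Let $w_n\to z$. Using (i) at $w_n$, choose $h_n<1/n$ and $z_n\in\mathcal E_{h_n}$ with

$$|z_n-w_n|+|R_\beta^{h_n}f(z_n)-R_\beta f(w_n)|<1/n.$$

Then (i) at $z$ gives $R_\beta f(w_n)\to R_\beta f(z)$, so $R_\beta f$ is continuous. If uniform convergence failed, it would fail along a convergent sequence of grid points in the compact set $\overline D$. That contradicts (i) and the continuity just proved. □

## 5. Convergence of the value functions

### 5.1. Uniform convergence

**Lemma 5.1.** *Suppose that* (T) *holds at every point, and let $\beta>0$. There is a continuous function $u$ on $\mathcal E$, vanishing off $D$, such that*

$$u=R(H-\beta u^+)\qquad\text{and}\qquad u\le\|H\|/\beta. \tag{5.1}$$

**Proof.** By Proposition 4.2(ii), the map $v\mapsto R_\beta(H+\beta\min\{v,0\})$ preserves the Banach space of continuous functions vanishing off $D$. It is a contraction, because Jensen's inequality and Lemma 4.1 give

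$$\beta R_\beta1(z)\le1-\mathbb E_ze^{-\beta\tau_0}\le1-e^{-\beta K}.$$

Let $u$ be its fixed point and put $g=H+\beta\min\{u,0\}$. Then $u=R_\beta g\le\|H\|/\beta$. By the Markov property and Fubini's theorem,

$$\beta Ru(z)=\mathbb E_z\int_0^{\tau_0}e^{-\Lambda(t)}g(Z(t))\int_0^t\beta e^{-\beta(t-s)}\,ds\,dt=Rg(z)-u(z).$$

Hence $u=R(g-\beta u)=R(H-\beta u^+)$. □

**Theorem 5.2.** *Assume* (H0)–(H2) *and* (3.1). *If* (T) *holds at every point, in particular if $\mathcal O$ has exterior balls, then $\sup_{\mathcal E_h}|V^h-V|\to0$ as $h\to0$.*

**Proof.** Fix $\beta>0$, take $u$ from Lemma 5.1, and put $f=H-\beta u^+$, so that $u=Rf$. Let $\varepsilon_h=\sup_{\mathcal E_h}|R^hf-u|$ and $\varepsilon_0=0$. By Proposition 4.2(ii), $\varepsilon_h\to0$.

We treat the chain ($h>0$) and the diffusion ($h=0$) together. For any admissible $\tau$, the strong Markov property gives

$$R^hf(z)=\mathbb E_z\int_0^\tau e^{-\Lambda^h(t)}f(Z^h(t))\,dt+\mathbb E_z\big[e^{-\Lambda^h(\tau)}R^hf(Z^h(\tau))\big].$$

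Substitute $f=H-\beta u^+$ and replace both occurrences of $R^hf$ by $u$. This yields

$$J^h(z,\tau)=u(z)+\beta\,\mathbb E_z\int_0^\tau e^{-\Lambda^h(t)}u^+(Z^h(t))\,dt-\mathbb E_z\big[e^{-\Lambda^h(\tau)}u(Z^h(\tau))\big]+r, \tag{5.2}$$

where $|r|\le2\varepsilon_h$.

For every $\tau$, the integral in (5.2) is nonnegative and the last expectation is at most $\|H\|/\beta$. Now take $\tau=\inf\{t\ge0:u(Z^h(t))\ge0\}$, which is admissible because $u=0$ off $D$. For this $\tau$ the integral vanishes, and the last expectation is nonnegative by right continuity of $u(Z^h(\cdot))$. Therefore

$$u-\|H\|/\beta-2\varepsilon_h\le V^h\le u+2\varepsilon_h. \tag{5.3}$$

Comparing (5.3) with its own case $h=0$ gives $|V^h-V|\le\|H\|/\beta+2\varepsilon_h$, which is (1.1). Let $h\to0$ and then $\beta\to\infty$. □

### 5.2. General domains

Every bounded open set is exhausted by sets with exterior balls. This gives the general result.

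**Theorem 5.3.** *Assume* (H0)–(H2) *and* (3.1). *Let $\mathcal O$ be any bounded open set, and let $\mathcal E_h\ni z_h\to z$ as $h\to0$.*

(i) *We always have $\limsup_{h\to0}V^h(z_h)\le V(z)$.*

(ii) *The convergence $V^h(z_h)\to V(z)$ holds for every $H\in C(\overline D)$ if and only if it holds for $H\equiv-1$.*

(iii) *If* (T) *holds at the point $z$, then $V^h(z_h)\to V(z)$.*

**Proof.** For $\delta>0$, let $U=\{x:\operatorname{dist}(x,\mathcal O^c)>\delta\}$. Each point of $\partial U$ is at distance $\delta$ from some $a\notin\mathcal O$, and the open ball of radius $\delta$ about $a$ misses $U$. Thus $U$ has exterior balls.

Use a subscript $U$ for the problem on $U$. A time admissible for $U$ is admissible for $\mathcal O$. Conversely, a time admissible for $\mathcal O$ can be truncated at the exit from $U$. Hence, for the chain and the diffusion alike,

$$0\le V_U^h-V^h\le\|H\|\,(R^h1-R_U^h1). \tag{5.4}$$

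By Theorem 5.2, $V_U^h\to V_U$ uniformly. The limit is continuous, since (5.3) with $h=0$ makes it a uniform limit of continuous functions. So $V_U^h(z_h)\to V_U(z)$, and Proposition 4.2 gives $R_U^h1(z_h)\to R_U1(z)$.

As $\delta\downarrow0$, the exit time of the continuous process $X$ from $U$ increases to $\tau_0$. Thus $R_U1(z)\to R1(z)$, and (5.4) with $h=0$ gives $V_U(z)\to V(z)$. Letting $h\to0$ and then $\delta\to0$ in (5.4), we obtain

$$V(z)-\|H\|\Big(\limsup_{h\to0}R^h1(z_h)-R1(z)\Big)\le\liminf_{h\to0}V^h(z_h)\le\limsup_{h\to0}V^h(z_h)\le V(z).$$

This proves (i). It also proves (ii), because the values for $H\equiv-1$ are $-R^h1$ and $-R1$. Proposition 4.2(i) with $f=1$ now gives (iii). □

## 6. An example and remarks

### 6.1. Failure of convergence without a boundary condition

**Example 6.1.** Take $d=2$, a single regime, $F=0$, $G=I$, $\lambda=1$, and $H=-1$, and start at the origin. For a bounded open set $U$, write $v(U)$ and $v^h(U)$ for the two values. Then $v(U)=\mathbb Ee^{-\tau_U}-1$, where $\tau_U$ is the exit time of planar Brownian motion. We construct a domain whose boundary contains a circle that a sequence of grids never meets.

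Let $\mathbb D_r$ be the open disc of radius $r$ about the origin. Put $\rho=2^{-3/4}$ and $\Gamma=\partial\mathbb D_\rho$. Since $\rho^2$ is irrational, $\Gamma$ misses $h\mathbb Z^2$ for every rational $h$. Choose a dense sequence $(a_k)$ in $\Gamma$ and a number $b$ with $v(\mathbb D_1)<b<v(\mathbb D_\rho)$.

Set $U_0=\mathbb D_1$, and suppose that $U_{k-1}$ has been constructed with $v(U_{k-1})<b$. By Theorem 5.3(i), there is a rational $h_k\in(0,1/k)$ with $v^{h_k}(U_{k-1})<b$. Choose a closed disc $A_k$ centered at $a_k$, of radius in $(0,1/(4k))$, so small that

- $A_k$ misses the grids $h_1\mathbb Z^2,\dots,h_k\mathbb Z^2$, and
- $U_k=U_{k-1}\setminus A_k$ satisfies $v(U_k)<b$.

The second requirement can be met because planar Brownian motion a.s. does not hit $a_k$. Now define

$$\mathcal O=\mathbb D_1\setminus\Big(\Gamma\cup\bigcup_kA_k\Big).$$

Its complement is the closure of the open set $\{|x|>1\}\cup\bigcup_k\operatorname{int}A_k$. Hence $\mathcal O$ is open and equals the interior of its closure. It contains the origin, $\mathbb E\tau_0<\infty$, and $\tau_0$ is the unique optimal stopping time. All hypotheses of [3, Theorem 5.3] are therefore satisfied.

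The sets $\mathcal O$ and $U_{k-1}$ contain the same points of $h_k\mathbb Z^2$. Brownian motion, on the other hand, leaves $\mathcal O$ no later than it reaches $\Gamma$. Consequently,

$$v^{h_k}(\mathcal O)=v^{h_k}(U_{k-1})<b<v(\mathbb D_\rho)\le v(\mathcal O)\qquad\text{for all }k,$$

and $v^h(\mathcal O)$ does not converge to $v(\mathcal O)$. Running the chain until it leaves $\overline{\mathcal O}$ would not help, since that can only lower $v^{h_k}$.

### 6.2. Final remarks

The dynamic programming equation [3, (3.3)] corresponds to freezing the discount factor on each interval $[t_k,t_{k+1})$. This changes every cost by at most $Kh^2\|H\|\,\mathbb E_z\tau_0^h$, which is $O(h^2)$ by Lemma 4.1. Theorems 5.2 and 5.3 therefore also hold for the solution of that equation with zero values off $D$.

When (T) holds everywhere, the proof also supplies a single stopping region $\{u\ge0\}$ for all the models. By (5.2) and (5.3), stopping on entry to it is $\|H\|/\beta$-optimal for the diffusion and $(\|H\|/\beta+4\varepsilon_h)$-optimal for the chain.
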